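# Nonparametric Two-Sample Testing for Sparse Subcompositions: A Sample Size Linear in the Number of Parts

Claude

*Autonomous unpublished manuscript*

## Abstract

A composition with $D$ parts, at most $k+1$ of them nonzero, lies on one of order $D^{k+1}$ low-dimensional spheres. We study two-sample testing in Wasserstein distance for such data, with $k$ fixed and $n$ observations per group. We assume that each observation is a subcomposition of a latent abundance vector, and that its zero pattern follows a bounded log-linear tilt of a baseline shared by both groups. The baseline and the latent laws are otherwise arbitrary and unknown. We prove that the minimax separation tends to zero if and only if $n/D\to\infty$. For $k\ge4$ and $n\ge D$, it equals
$$\min\Big\{(D/n)^{1/k},\ (D^{k+2}/n^3)^{1/(2k)}\Big\}$$
up to a factor $O(\log^2n)$. In the range $D^k<n<D^{k+1}$, the matching upper bound requires a known baseline. The test is studentized and valid in finite samples without permutations, but it uses exhaustive search. By contrast, studentized kernel statistics miss some fixed-size differences whenever $n=o(D^{(k+1)/2})$ and groups are assigned by fair coins.

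## 1. Introduction

Zeros and high dimension are the two standing difficulties in comparing compositional samples. High-dimensional log-ratio tests compare means and need positive parts (Cao et al., 2018). Recent tests that model zeros explicitly are parametric (Alzeley & Tsagris, 2026; Han et al., 2026).

Li, Reed & Kim (2026) avoid logarithms by moving the data to a sphere and studentizing a spherical harmonics energy statistic. Their theorem concerns the null distribution, for continuous densities on one fixed sphere. They leave open a high-dimensional theory, and identify the compatibility between spheres of different dimensions as its main difficulty.

For sparse compositions this difficulty is concrete. Each zero pattern selects its own sphere, and there may be so many that no two observations share one. Without a link between the spheres, testing needs at least order $D^{2(k+1)/3}$ observations (Remark 2.2).

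Compositional data analysis has a classical link: the parts that are present form a subcomposition of a latent full composition. Aitchison & Kay (2003) used it with a logistic normal latent law. We determine what this link is worth when the latent law is arbitrary. Our contributions, under Assumption 2.1 and for fixed $k$, are as follows.

- **A sample size linear in $D$ is necessary and sufficient** to detect a small fixed separation (Corollary 5.2). No density, smoothness or independence between parts is assumed.
- **For $k\ge4$ we find the minimax rate** up to logarithms (Theorem 5.1). It changes form at $n=D^k$. The baseline may be unknown, except when $D^k<n<D^{k+1}$.
- **Kernel tests do not attain the linear sample size when $k\ge2$.** With coin-tossed group labels, this covers the spherical harmonics test of every degree, and even kernels learned from the pooled sample (Proposition 6.1).
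- **A polynomial-time test needs only $O(D\log D)$ observations** at fixed separation, if zero patterns are uniform and log-abundances are bounded (Proposition 6.2).

The closest earlier rate is $n^{-3/(2k)}$, for Wasserstein two-sample testing on a single $k$-dimensional cube (Do Ba et al., 2011). Theorem 5.1 recovers it for fixed $D$.

Several ideas are borrowed. Collision statistics, pilot-based weights and the masking of light cells by heavy ones come from discrete testing (Chan et al., 2014; Diakonikolas & Kane, 2016). Convex hulls with linear sample complexity appear in tensor completion (Barak & Moitra, 2016; Ghadermarzy et al., 2019). Planted parities are standard hard instances (Feldman et al., 2018). The main new steps are a pilot that locates heavy cells on faces it has never observed, and a lower bound showing how much heavy structure must remain hidden.

## 2. Problem Setup

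Fix $k\ge1$, $\Gamma\ge0$ and $\alpha\in(0,1/2)$. Put $q=k+1$ and let $D\ge q$. A *face* is a nonempty set $A\subset\{1,\dots,D\}$ with $|A|\le q$. There are at most $M=D^q$ faces. Unless stated otherwise, positive constants $c,C$ depend only on $k,\Gamma,\alpha$.

**Assumption 2.1.** There is a probability $\pi$ on faces, the *baseline*, common to both populations. A subject has latent abundances $W\in(0,\infty)^D$ and presence effects $\lambda\in[-\Gamma,\Gamma]^D$. The joint law of $(W,\lambda)$ is arbitrary and may differ between the populations. Given $(W,\lambda)$, the set of present parts equals $A$ with probability proportional to $\pi(A)\exp(\sum_{j\in A}\lambda_j)$. We observe the point of $\mathbb S^{D-1}$ with coordinates
$$\mathbf 1\{j\in A\}\Big(W_j\Big/\sum_{l\in A}W_l\Big)^{1/2},\qquad 1\le j\le D.$$

When $\Gamma=0$, zeros are independent of abundances. When $\Gamma>0$, they may depend on abundances, and prevalences may differ between groups. Replacing $W$ by $W^2$ shows that the stretching map of Li et al. (2026) gives the same model as the square-root map.

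We observe independent samples $X_1,\dots,X_n\sim P$ and $Y_1,\dots,Y_n\sim Q$, and test
$$H_0:P=Q\qquad\text{versus}\qquad H_1:\mathcal W(P,Q)\ge\varepsilon .$$
Here $\mathcal W(P,Q)$ is the supremum of $\int f\,d(P-Q)$ over functions that are 1-Lipschitz in Euclidean distance. The *minimax separation* $\varepsilon^*(n,D)$ is the infimum of those $\varepsilon$ for which some test has both error probabilities at most $\alpha$, uniformly under Assumption 2.1.

*Remark 2.2.* Some link between faces is needed. The centers of the $\binom Dq$ largest faces are a constant distance apart. For arbitrary laws on these points, the discrete lower bound of Chan et al. (2014) requires $n\ge cD^{2q/3}$ at a small fixed separation.

## 3. Unification of the Faces through Latent Profiles

### 3.1. Finite Levels

A *level* is a number $B\in\{1,2,4,\dots\}$. At level $B$, partition the positive part of the unit sphere of $\mathbb R^A$ by the cubes $\prod_{j\in A}((i_j-1)/B,\,i_j/B]$. Each face has at most $L=C_0B^k$ nonempty cells, where $C_0$ depends only on $k$.

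We write $x$ for a cell and $A_x$ for its face. At a given level we regard $P$ and $Q$ as laws on cells, and set
$$\mu=(P+Q)/2,\qquad \Delta=P-Q,\qquad \tau_B=\sum_x|\Delta(x)|.$$
For a function $f$ on cells, $\Delta(f)=\sum_x\Delta(x)f(x)$, and likewise for $\mu$.

**Lemma 3.1.** For every level $B_*$,
$$\mathcal W(P,Q)\le C\Big(B_*^{-1}+\sum_{B\le B_*}\tau_B/B\Big),$$
where the sum is over levels.

### 3.2. Profiles

A single abundance vector selects one cell on every face. For $w\in(0,\infty)^D$, $\lambda\in\mathbb R^D$ and $t\in\mathbb R$, define the *profile*
$$h(x)=\mathbf 1\Big\{\text{the subcomposition of $w$ on $A_x$ falls in }x,\ \ \sum_{j\in A_x}\lambda_j\ge t\Big\}.$$
Let $\mathcal H$ be the finite set of profiles at the given level, and put $G=e^{2q\Gamma}$.

**Lemma 3.2.** The class $\mathcal H$ has VC dimension at most $CD$, and $\log|\mathcal H|\le CD\log(DB)$. Under Assumption 2.1 there are $g_P,g_Q\in\operatorname{conv}\mathcal H$ such that
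$$P(x)=G\pi(A_x)g_P(x),\qquad Q(x)=G\pi(A_x)g_Q(x).\tag{1}$$
If $g=(g_P+g_Q)/2$ and $\bar\pi$ is the face marginal of $\mu$, then
$$\bar\pi(A_x)g(x)\le\mu(x)\le G^2\bar\pi(A_x)g(x).\tag{2}$$

By (1), any difference between $P$ and $Q$ correlates with some profile. Scanning over profiles therefore pools evidence from all faces.

**Proposition 3.3.** For every $k\ge1$, $\ \varepsilon^*(n,D)\le C(D/n)^{1/(2k+4)}$.

The proofs for this section are in Appendix A.1. To obtain the right exponent, we must also downweight heavy cells.

## 4. Studentized Statistics at Finite Levels

Let $n\ge\max(D,6)$. Toss fair signs $\xi_1,\dots,\xi_n$, and keep $X_i$ if $\xi_i=1$ and $Y_i$ otherwise. The result is a *coin-labelled sample*: its observations are i.i.d. from $\mu$, and under $H_0$ they are independent of the labels.

Split it into three batches of size $N=\lfloor n/3\rfloor$. We use all levels $B\le n$, whose number is $J\le C\log n$. Fix $\Lambda=C_1D\log n$, with $C_1$ large enough that $\Lambda\ge\log|\mathcal H|$ at all these levels and $8e^{-\Lambda}\le\alpha/2$.

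### 4.1. Pilot Weights

For $r\ge1$, let $\mathcal E_r$ consist of the sets
$$E=\Big\{x:\ \sum_{l\le r}h_l(x)\ge s,\ \ \sum_{l\le r}h_l'(x)\le s'\Big\},\qquad h_l,h_l'\in\mathcal H,\quad s,s'\in\{0,\dots,r\}.$$
Let $A_1,\dots,A_N$ be the faces in the first batch, and let $N(E)$ count its observations in $E$. For a function $f$ on cells, put
$$N_f(E)=\sum_{i\le N}\ \sum_{x\in E:\,A_x=A_i}f(x).$$
Choose any $\hat g\in\operatorname{conv}\mathcal H$ satisfying
$$N(E)\le4G^2\big(N_{\hat g}(E)+5r\Lambda\big)\qquad\text{for all }r\ge1,\ E\in\mathcal E_r.\tag{3}$$
If there is none, take $\hat g=0$. This is a one-sided, multiscale minimum distance estimate (compare Devroye & Lugosi, 2001). Set $v=\hat g+1/L$, which sums to at most 2 on each face.

**Lemma 4.1.** Under Assumption 2.1, at each level and with probability at least $1-\alpha/2$,
$$V:=\sum_x\frac{\mu(x)g(x)}{v(x)^2}\le C\Big(L+\frac{L^2D\log^3n}{n}\Big).$$

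The number of faces does not appear in this bound. The proof is in Appendix A.2.

From the face counts $N_A$ of the second batch, define
$$\hat\pi(A)=\frac{N_A+1}{N+M}+\frac1M .$$
If the baseline is known, use $\hat\pi=\pi+1/M$ instead.

### 4.2. The Test

Let $(x_i,\xi_i)$ be the cells and labels of the third batch. Define the kernel
$$K(x,x')=\frac{\mathbf 1\{x=x'\}}{\hat\pi(A_x)v(x)}.$$
With the convention $0/0=0$, put
$$T^{\rm scan}_B=\max_{h\in\mathcal H}\frac{\big|\sum_i\xi_ih(x_i)/v(x_i)\big|}{\big(\sum_ih(x_i)/v(x_i)^2\big)^{1/2}},\qquad
T^{\rm en}_B=\frac{\sum_{i<j}\xi_i\xi_jK(x_i,x_j)}{\big(\sum_{i<j}K(x_i,x_j)^2\big)^{1/2}} .$$
The first is a two-sample version of the gradient function for mixtures (Lindsay, 1983). The second is a studentized energy statistic. We reject if, at some level,
$$T^{\rm scan}_B>\sqrt{2\log(4J|\mathcal H|/\alpha)}\qquad\text{or}\qquad T^{\rm en}_B>\sqrt{2J/\alpha}.\tag{4}$$

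**Proposition 4.2.** The test (4) has type I error at most $\alpha$ whenever $P=Q$, even without the latent structure in Assumption 2.1. Under Assumption 2.1, it has power at least $1-\alpha$ if some level $B\le n$ satisfies
$$\tau_B^4\ge C\log^4n\,\Big(L+\frac{L^2D}n\Big)\min\Big\{\frac Dn,\ \frac M{n^2}\Big(1+\frac Mn\Big)\Big\}.\tag{5}$$
If the baseline is known, the factor $1+M/n$ may be dropped.

The proof is in Appendix A.3.

## 5. The Minimax Rate

Define
$$\psi(n,D)=\min\Big\{\Big(\frac Dn\Big)^{1/k},\ \Big(\frac{D^{k+2}}{n^3}\Big)^{1/(2k)}\Big\}.$$
The first term is the minimum when $n\le D^k$.

**Theorem 5.1.** Under Assumption 2.1, let $n\ge D\ge k+1$.

(i) For every $k\ge1$, $\ \varepsilon^*(n,D)\ge c\,\psi(n,D)$. This holds even if $\Gamma=0$, the baseline is known, and all abundances lie in $[1,3]$.

(ii) For $k\ge4$, the test (4) gives
$$\varepsilon^*(n,D)\le C\,\psi(n,D)\log^2n$$
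whenever $n\le D^k$ or $n\ge D^{k+1}$. For $D^k<n<D^{k+1}$, the same bound holds if the baseline is known, and it holds with an extra factor $D^{1/(4k)}$ otherwise.

Part (ii) is proved in Appendix A.4 and part (i) in Appendix A.5.

**Corollary 5.2.** Under Assumption 2.1, for fixed $k\ge1$ and along any sequence of pairs $(n,D)$,
$$\varepsilon^*(n,D)\to0\quad\Longleftrightarrow\quad n/D\to\infty .$$

**Proof:** Sufficiency is Proposition 3.3. If $n\le tD$ along a subsequence, for a fixed integer $t$, then $\varepsilon^*(n,D)\ge\varepsilon^*(tD,D)\ge ct^{-3/(2k)}$ by Theorem 5.1(i). □

The two regimes have a simple interpretation. Each latent profile costs about $D$ observations, so about $n/D$ profiles can be resolved. For $n\le D^k$, this is also the number of cells per face that a test can examine. For larger $n$, collisions allow finer cells, but the heavy profiles that remain unresolved add noise to the collision count.

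## 6. Comparison with Kernel Tests

Consider a coin-labelled sample of size $n$. Let $\Omega$ be any symmetric matrix with zero diagonal that is computed from the observations without their labels. Put
$$T_\Omega=\sum_{i<j}\Omega_{ij}\xi_i\xi_j\Big/\Big(\sum_{i<j}\Omega_{ij}^2\Big)^{1/2}.$$

**Proposition 6.1.** Let $n,D\to\infty$ with $n=o(D^{(k+1)/2})$. There are a law $\mu$ and a finite family of pairs $(P,Q)$ with the following properties.

- Every pair satisfies Assumption 2.1 with $\Gamma=0$, has pooled law $\mu$, and has $\mathcal W(P,Q)\ge c$.
- For every choice of $\Omega$ and every fixed $z>0$, some pair has $\mathbb P(T_\Omega>z)\le(1+z^2)^{-1}+o(1)$.
- If $T_\Omega$ is asymptotically $N(0,1)$ under $P=Q=\mu$, the bound improves to $1-\Phi(z)+o(1)$.

The spherical harmonics statistic of Li et al. (2026), of any degree, equals $T_\Omega$ for a suitable $\Omega$, times a nonnegative factor that is at most $1+o_{\mathbb P}(1)$. It therefore obeys these bounds (Appendix A.6). Other high-dimensional limitations of kernel tests, for dense data, were found by Zhu & Shao (2021) and Yan & Zhang (2023).

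These hard instances are planted parity problems, for which efficient detection far below $D^{(k+1)/2}$ samples is believed impossible (Feldman et al., 2018). They use parts that never occur together. When all patterns are equally likely, this obstruction disappears.

**Proposition 6.2.** Suppose $\Gamma=0$, $\pi$ is uniform on sets of size $k+1$, and $W\in[1,R]^D$ for a known $R>1$. For every fixed $\varepsilon>0$, a test running in time polynomial in $n$ and $D$ has both errors at most $\alpha$ once
$$n\ge C(k,R,\varepsilon,\alpha)\,D\log D .$$

The proof is in Appendix A.7.

## 7. Discussion

A latent composition makes the many spheres of a sparse data set compatible. It reduces the required sample size from a power of $D$ that grows with $k$ to $D$ itself. It cannot reduce it further, so uniform detection of small differences with $n\le D$ needs additional assumptions.

Several questions remain open. We have not determined the logarithmic factors, the sharp rate for $k\le3$, or the cost of an unknown baseline when $D^k<n<D^{k+1}$. Our constants depend on $k$ and $\Gamma$, so the results do not address a growing number of present parts or zeros caused by a hard detection limit. Finally, the test (4) establishes what is statistically possible and is not a practical algorithm.

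## References

Aitchison, J. and Kay, J. W. Possible solutions of some essential zero problems in compositional data analysis. *CoDaWork*, 2003.

Alzeley, O. and Tsagris, M. Modelling compositional data with structural zero values. arXiv:2608.29954, 2026.

Barak, B. and Moitra, A. Noisy tensor completion via the sum-of-squares hierarchy. *COLT*, 2016.

Cao, Y., Lin, W., and Li, H. Two-sample tests of high-dimensional means for compositional data. *Biometrika*, 2018.

Chan, S.-O., Diakonikolas, I., Valiant, G., and Valiant, P. Optimal algorithms for testing closeness of discrete distributions. *SODA*, 2014.

Devroye, L. and Lugosi, G. *Combinatorial Methods in Density Estimation*. Springer, 2001.

Diakonikolas, I. and Kane, D. M. A new approach for testing properties of discrete distributions. *FOCS*, 2016.

Do Ba, K., Nguyen, H. L., Nguyen, H. N., and Rubinfeld, R. Sublinear time algorithms for earth mover's distance. *Theory of Computing Systems*, 2011.

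Feldman, V., Perkins, W., and Vempala, S. On the complexity of random satisfiability problems with planted solutions. *SIAM Journal on Computing*, 2018.

Ghadermarzy, N., Plan, Y., and Yılmaz, Ö. Near-optimal sample complexity for convex tensor completion. *Information and Inference*, 2019.

Han, E., Perez-Tamayo, M., Holscher, H. D., and Zhu, R. Rectified Fisher–Bingham model for compositional data with zeros. arXiv:2604.25030, 2026.

Li, B., Reed, M., and Kim, S.-T. A studentized spherical harmonics–based nonparametric two-sample test for compositional and directional data. *ICML*, 2026.

Lindsay, B. G. The geometry of mixture likelihoods: a general theory. *Annals of Statistics*, 1983.

O'Donnell, R. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

Rabani, Y., Schulman, L. J., and Swamy, C. Learning mixtures of arbitrary distributions over large discrete domains. *ITCS*, 2014.

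Tropp, J. A. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 2012.

Yan, J. and Zhang, X. Kernel two-sample tests in high dimensions: interplay between moment discrepancy and dimension-and-sample orders. *Biometrika*, 2023.

Zhu, C. and Shao, X. Interpoint distance based two sample tests in high dimension. *Bernoulli*, 2021.

# A. Appendix

If $Z$ is a sum of independent $[0,1]$-valued variables, then $\mathbb Ee^{Z}\le e^{2\mathbb EZ}$ and $\mathbb Ee^{-Z}\le e^{-\mathbb EZ/2}$. Hence
$$\mathbb P\big(\mathbb EZ/2-t\le Z\le2\mathbb EZ+t\big)\ge1-2e^{-t}.\tag{6}$$
Sums with $\pi$ in a denominator run over faces with $\pi(A)>0$.

### A.1. Proofs for Section 3

**Proof of Lemma 3.1.** Let $f$ be 1-Lipschitz. After subtracting a constant, $|f|\le2$. On each cell of level $B$, let $f_B$ equal the value of $f$ at one chosen point of the cell. Then $|f-f_B|\le\sqrt q/B$. Write
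$$f=f_1+\sum_{2\le B\le B_*}(f_B-f_{B/2})+(f-f_{B_*}).$$
The function $f_B-f_{B/2}$ is constant on cells of level $B$ and bounded by $C/B$. Integrating against $P-Q$ proves the lemma. □

**Proof of Lemma 3.2.** The condition $h(x)=1$ consists of at most $2q+1$ linear inequalities in $(w,\lambda,t)\in\mathbb R^{2D+1}$:
$$(i_j-1)^2\sum_{l\in A_x}w_l<B^2w_j\le i_j^2\sum_{l\in A_x}w_l\quad(j\in A_x),\qquad \sum_{j\in A_x}\lambda_j\ge t .$$
Any $m\ge p$ linear forms on $\mathbb R^p$ have at most $(Cm/p)^p$ sign patterns. Thus $\mathcal H$ has at most $(Cs/D)^{2D+1}$ restrictions to any $s\ge D$ cells. This gives both complexity bounds.

Let $Z_\lambda=\sum_A\pi(A)\exp(\sum_{j\in A}\lambda_j)$ and $\rho(A)=\exp(\sum_{j\in A}\lambda_j)/Z_\lambda$. Then $G^{-1}\le\rho(A)\le G$. Take an independent uniform variable $U$ on $(0,1)$ and set $t=\log(GUZ_\lambda)$. Given $(W,\lambda)$, the event $\sum_{j\in A}\lambda_j\ge t$ has probability $\rho(A)/G$. So (1) holds with $g_P$ and $g_Q$ the expected profiles of $(W,\lambda,t)$ in the two populations. Finally, $\pi/G\le\bar\pi\le G\pi$, which gives (2). □

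**Proof of Proposition 3.3.** Suppose $\mathcal W(P,Q)\ge\varepsilon$, so that $\varepsilon\le2$. Since $\tau_B$ increases with $B$, Lemma 3.1 gives $\mathcal W(P,Q)\le C(1/B+\tau_B)$. Thus $\tau_B\ge c\varepsilon$ at a level $B\le C/\varepsilon$ that depends only on $\varepsilon$ and $k$. By Cauchy–Schwarz and (1),
$$\tau_B^2\le L\sum_x\frac{\Delta(x)^2}{\pi(A_x)}=LG\,\Delta(g_P-g_Q)\le2LG\max_{h\in\mathcal H}|\Delta(h)|.$$
Hence $\max_h|\Delta(h)|\ge c\varepsilon^{k+2}$.

For a class of VC dimension $p$, the expected uniform deviation of the empirical measure is at most $C\sqrt{p/n}$ (Devroye & Lugosi, 2001). So rejecting when the empirical version of $\max_h|\Delta(h)|$ exceeds $C\sqrt{D/n}$ has both errors at most $\alpha$, once $\varepsilon^{k+2}\ge C'\sqrt{D/n}$. □

### A.2. Proof of Lemma 4.1

*Step 1: simple sets on which $\hat g$ is too small have little mass.* We have $|\mathcal E_r|\le(r+1)^2e^{2r\Lambda}\le e^{3r\Lambda}$. Both $N(E)$ and $N_g(E)$ are sums of independent $[0,1]$-valued variables. The first has mean $N\mu(E)$. By (2), the second has mean between $N\mu(E)/G^2$ and $N\mu(E)$.

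Apply (6) to both, with $t=4r\Lambda$, for all $r$ and all $E\in\mathcal E_r$. The total failure probability is at most $\sum_r4e^{-r\Lambda}\le\alpha/2$. On the remaining event, $g$ satisfies (3), and so the chosen $\hat g$ does too.

Suppose $E\in\mathcal E_r$ and $\hat g\le g/(32G^2)$ on $E$. Then
$$\frac{N\mu(E)}2-4r\Lambda\le N(E)\le\frac{N_g(E)}8+20G^2r\Lambda\le\frac{N\mu(E)}4+Cr\Lambda .$$
Therefore
$$\mu(E)\le Cr\Lambda/n.\tag{7}$$

*Step 2: the relevant sets lie in simple ones.* Let $\kappa=1/(2560G^2)$. For $u\in(0,1)$, define
$$F_u=\{x:\ u\le g(x)\le2u,\ \ \hat g(x)\le\kappa u\}.$$
We use Maurey's sampling argument. Draw $r=\lceil C\log n/u\rceil$ independent profiles from a mixing law of $g$, and let $f$ be their average. Construct $f'$ from $\hat g$ in the same way. There are at most $ML\le n^C$ cells. By (6) and a union bound, some realization satisfies, on every cell,
$$g/2-\kappa u\le f\le2g+\kappa u,\qquad \hat g/2-\kappa u\le f'\le2\hat g+\kappa u .$$

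The set $E=\{f\ge u/4,\ f'\le3\kappa u\}$ belongs to $\mathcal E_r$ and contains $F_u$. On $E$ we have $g\ge u/10$ and $\hat g\le8\kappa u\le g/(32G^2)$. By (7),
$$\mu(F_u)\le \frac{CD\log^2n}{nu}.$$

*Step 3: summation.* Since $v\ge1/L$, the set $F_u$ contributes at most $2uL^2\mu(F_u)\le CL^2D\log^2n/n$ to $V$. Sum this over the $O(\log n)$ dyadic values $u\in[1/(2L),1/2]$.

Every other cell has $g\le1/L$ or $\hat g\ge\kappa g/2$, so it has $g\le Cv$. By (1), these cells contribute at most $C\sum_x\pi(A_x)\le CL$. □

### A.3. Proof of Proposition 4.2

*Level.* Under $H_0$, condition on everything except the labels of the third batch. At each level, the scan rejects with probability at most $\alpha/(2J)$, by Hoeffding's inequality and a union bound. The energy statistic has mean zero and variance at most one, so Chebyshev's inequality gives it the same bound.

*Power of the scan.* Fix a level and condition on the first batch. Let
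$$S=\max_{h\in\mathcal H}\frac{|\Delta(h/v)|}{\sqrt{\mu(h/v^2)}}.$$
Draw $h$ from the average of the mixing laws of $g_P$ and $g_Q$. By Cauchy–Schwarz and (1),
$$\tau_B^2\le2\sum_x\frac{\Delta(x)^2}{\pi(A_x)v(x)}=2G\,\Delta\Big(\frac{g_P-g_Q}v\Big)\le4G\,\mathbb E_h|\Delta(h/v)|\le4GS\sqrt V .$$
The last step uses $\mathbb E_h\mu(h/v^2)=V$.

Take a profile $h$ attaining $S$, and put $\sigma^2=\mu(h/v^2)$. Its sum in the numerator has mean of absolute value $NS\sigma/2$ and variance at most $N\sigma^2$. Its squared denominator has mean $N\sigma^2$. By Chebyshev's and Markov's inequalities, the scan rejects with probability at least $1-\alpha/2$ if $NS^2\ge CD\log n$. This holds when
$$\tau_B^4\ge CV\,\frac{D\log n}n.\tag{8}$$

*Power of the energy statistic.* Condition on the first two batches. Put $m(x)=\hat\pi(A_x)v(x)$, so that $\sum_xm(x)\le4$, and define
$$\delta=\sum_x\frac{\Delta(x)^2}{m(x)}\ge\frac{\tau_B^2}4,\qquad \Xi=\sum_x\frac{\mu(x)^2}{m(x)^2}.$$
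The numerator has mean $\binom N2\delta/4$. By the Hoeffding decomposition, its variance is at most
$$N^2\Xi+N^3\sum_x\frac{\mu(x)\Delta(x)^2}{m(x)^2}\le N^2\Xi+N^3\delta\sqrt\Xi .$$
The squared denominator has mean $\binom N2\Xi$. Thus the statistic rejects with probability at least $1-\alpha/4$ if $N\delta\ge C\sqrt{J\Xi}$.

For the binomial count $N_A$, we have $\bar\pi(A)\,\mathbb E(N_A+1)^{-1}\le1/N$. Using each term of $\hat\pi$ once,
$$\mathbb E\big[\bar\pi(A)/\hat\pi(A)^2\big]\le M(N+M)/N .$$
With a known baseline, $\bar\pi/\hat\pi^2\le GM$ instead. By (2),
$$\Xi\le G^2\sum_x\frac{\bar\pi(A_x)}{\hat\pi(A_x)^2}\cdot\frac{\mu(x)g(x)}{v(x)^2}.$$
Markov's inequality over the second batch gives $\Xi\le CM(1+M/n)V$ with probability at least $1-\alpha/4$. So, given the first batch, the statistic rejects with probability at least $1-\alpha/2$ when
$$\tau_B^4\ge CV\,\frac{M(1+M/n)\log n}{n^2}.\tag{9}$$
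The factor $1+M/n$ is absent if the baseline is known.

On the event of Lemma 4.1, condition (5) implies (8) or (9). □

### A.4. Proof of Theorem 5.1(ii)

Bounded $n$ is covered by enlarging $C$, since $\mathcal W\le2$. Here and in the next subsection, put
$$a=n/D\ge1,\qquad b=n^2/M,\qquad\text{so that}\qquad \psi^{-k}=\sqrt{a\max(a,b)} .$$
Let $\tilde b=b/(1+M/n)$, or $\tilde b=b$ if the baseline is known. Define $\tilde\psi\le1$ by
$$\tilde\psi^{-k}=\sqrt{a\max(a,\tilde b)}\le\max(a,\tilde b).$$
Let $B_*$ be the largest level not exceeding $1/\tilde\psi$. Then $B_*\le n$.

For $B\le B_*$, the right side of (5) equals
$$C\log^4n\,\frac{L+L^2/a}{\max(a,\tilde b)}\le C\log^4n\,\big[(B\tilde\psi)^k+(B\tilde\psi)^{2k}\big]\le C(B\tilde\psi\log n)^4,$$
where the last step uses $k\ge4$. If (5) fails at all these levels, then $\tau_B/B\le C\tilde\psi\log n$ at each of them. Lemma 3.1 then gives $\mathcal W(P,Q)\le C\tilde\psi\log^2n$. Hence $\varepsilon^*\le C\tilde\psi\log^2n$.

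It remains to compare $\tilde\psi$ with $\psi$. They are equal if the baseline is known. They are also equal if $n\le D^k$, since then $b\le a$. If $n\ge M$, then $\tilde b\ge b/2$. In the remaining range, $(b/a)(M/n)=D$, so
$$\frac{\max(a,b)}{\max(a,\tilde b)}\le\min\Big\{\frac ba,\frac{2M}n\Big\}\le2\sqrt D .$$
This gives the extra factor $D^{1/(4k)}$. □

### A.5. Proof of Theorem 5.1(i)

Let $K_0$ be a large constant, and let $C$ be independent of $K_0$. In this subsection put
$$B=\lceil K_0^{1/k}/\psi\rceil,\qquad L=B^k,\qquad r=\lceil18q^2a\rceil .$$
We will use
$$L\ge K_0a,\qquad L^2\ge K_0^2ab,\qquad b\le a^2.\tag{10}$$

#### A.5.1. The Construction

Choose disjoint *guilds* of parts, numbered $0,\dots,k$, each of size $D'=\lfloor D/q\rfloor\ge D/(2q)$. Let $\pi$ select one part $j_s$ from each guild $s$, independently and uniformly. Set $\lambda=0$, and give unused parts abundance 1.

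Each part in a guild carries a sign $y_j=\pm1$. Parts in guilds $1,\dots,k$ also carry a digit $d_j\in\{1,\dots,B\}$. The abundances are
$$W_j=2+y_j\ \text{ in guild }0,\qquad W_j=1+\frac{4d_j+y_j}{5B}\ \text{ in the other guilds}.$$
The ratios $W_{j_s}/W_{j_0}$, $s\ge1$, lie in $(1,2]$ or in $(1/3,2/3]$, according to the sign $y_{j_0}$. So an observation is equivalent to its face, its *location* $\ell=(d_{j_1},\dots,d_{j_k})$ and its $q$ signs. All its nonzero coordinates exceed a constant, and distinct possible observations are at least $c/B$ apart.

Draw independent uniform signs $\eta_{\ell j}$ and digits $\zeta_{\beta j}$, for $\ell\in\{1,\dots,B\}^k$ and $\beta\le r$. Given these parameters, a subject in group $\xi=\pm1$ is generated from one of the following *sources*.

- **Light, with probability $1/2$.** Draw $\ell$ uniformly. Draw $(\sigma_0,\dots,\sigma_k)$ uniformly among sign vectors with product $\xi$. For $j$ in guild $s$, set $y_j=\sigma_s\eta_{\ell j}$, and set $d_j=\ell_s$ if $s\ge1$.
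- **Heavy source $\beta$, with probability $1/(2r)$ each.** Set $d_j=\zeta_{\beta j}$, and draw the $y_j$ as independent fair signs.

This defines a prior on alternatives. The heavy parts of $P$ and $Q$ coincide, and their light parts have disjoint supports. Thus their total variation distance is $1/2$, and $\mathcal W(P,Q)\ge c/B$ for every value of the parameters.

The prior on nulls is the same, except that the light source also draws the $y_j$ as independent fair signs.

Call a pair (face, location) a *site*, and let $\mathcal F$ record the sites of all $2n$ observations. Its law is the same under both priors. Let $u_i$ be the product of the $q$ signs of observation $i$ and its group label. Under both priors, given $\mathcal F$ and $u=(u_i)$, the sign vectors are independent and uniform subject to their products. So it suffices to compare the laws of $(\mathcal F,u)$.

Under the null prior, $u$ is uniform given $\mathcal F$. Under the alternative prior, heavy observations have independent fair $u_i$, and a light observation has $u_i=\prod_s\eta_{\ell j_s}$.

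#### A.5.2. Only Repeated Sites Matter

A *double* is a site occupied by exactly two observations. A double is *uncrowded* if at most $r/2$ other observations share a part with its face. We exclude three events.

**(a) Two light observations share a site with a third observation.** By (10), the probability is at most $Cn^3/(ML)^2\le C/K_0^2$.

**(b) Two light observations form a crowded double.** The expected number of light pairs with a common site is at most $Cb/L$. Given such a pair, the number of other observations meeting its face is binomial with mean at most $4q^2a$. By (6), it exceeds $r/2$ with probability at most $2e^{-a}$. So this event has probability at most $Cbe^{-a}/L\le C/K_0$.

**(c) For some $t\ge4$, there are $t$ light observations with a common location whose faces contain every part an even number of times.** Summing over pairings shows that $t$ given faces have this property with probability at most $\min(1,t/D')^{qt/2}$. Put $\omega=en/(LD')\le C/K_0$. For one location, the expected number of such sets of size $t$ is at most
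$$\Big(\frac{en}{Lt}\Big)^t\min(1,t/D')^{qt/2}\le\omega^t(t/D')^{2q-4}.$$
The inequality is checked separately for $4\le t\le D'$ and for $t>D'$. Summing over $t\ge4$ and over locations gives
$$CL\omega^4D'^{\,4-2q}\le Cb^2/L^3\le C/K_0^3 .$$

Let $I$ be the set of uncrowded doubles whose two members are light. Products of independent fair signs are jointly uniform unless some nonempty subfamily uses every sign an even number of times. Among distinct sites, such a subfamily needs at least four faces at one location. Hence, outside (a)–(c) and given sites and sources, the density of $u$ with respect to the uniform law is
$$\prod_{\{i,i'\}\in I}(1+u_iu_{i'}).\tag{11}$$
Using (11) on the excluded events as well changes the alternative law by at most $C/K_0$ in total variation.

#### A.5.3. Heavy Sources Hide the Light Doubles

Fix an uncrowded double. Condition on $\mathcal F$ and on the sources of all other observations. At least $r/2$ heavy sources are used by no other observation that meets its face. For such a source $\beta$, the digits $\zeta_{\beta j}$ on this face affect no other observation.

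Consequently, up to a common factor, assigning both members to such a $\beta$ has posterior weight $(2r)^{-2}L^{-1}$. Assigning both to the light source has weight $(2L)^{-2}$. The conditional probability that both are light is therefore at most
$$\frac{(2L)^{-2}}{(r/2)(2r)^{-2}L^{-1}}=\frac{2r}L .$$
Doubles are disjoint. By iteration, every set $\mathcal J$ of doubles satisfies
$$\mathbb P(\mathcal J\subset I\mid\mathcal F)\le(2r/L)^{|\mathcal J|}.$$

Let $H$ be the number of doubles. Expand (11), average over the sources, and apply Parseval's identity. Given $\mathcal F$, the chi-square divergence of $u$ from the uniform law is
$$\sum_{\mathcal J\ne\emptyset}\mathbb P(\mathcal J\subset I\mid\mathcal F)^2\le\exp(4r^2H/L^2)-1 .$$
The conditional total variation distance is thus at most $2r\sqrt H/L$.

Two observations share a site with probability at most $CM^{-1}(r^{-1}+L^{-1})$, and $r\le CL$. So $\mathbb EH\le Cb/r$. By (10), the expected total variation distance is at most $C\sqrt{rb}/L\le C/K_0$.

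Altogether, the two priors give data laws within $C/K_0$ of each other. Choose $K_0$ so that $C/K_0<1-2\alpha$. No test then has both errors at most $\alpha$ at separation $c/B$, which is at least a constant multiple of $\psi$. □

### A.6. Proof of Proposition 6.1

Use the construction of A.5.1 with $B=1$ and only the light source. The pairs are indexed by $\eta$, and each has $\mathcal W(P,Q)\ge c$. The pooled law $\mu$ is uniform on faces and signs, whatever $\eta$ is.

Draw $\eta$ uniformly. It remains uniform given the unlabelled observations. The label of an observation is the product of its observed signs and $\prod_s\eta_{j_s}$.

For fixed $t$, the expected number of sets of $t$ observations that use every part an even number of times is at most $C_t(n/\sqrt M)^t\to0$. So there is a sequence $t_D\to\infty$ such that, with probability tending to one, no such nonempty set has size at most $2t_D$. This event depends only on the faces. On it, any $2t_D$ labels are independent fair signs given the observations. The first $t_D$ conditional moments of $T_\Omega$ then equal their null values.

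In particular, $T_\Omega$ has conditional mean zero and variance at most one. Cantelli's inequality bounds the average power by $(1+z^2)^{-1}+o(1)$.

Under the null, Bonami's inequality gives $\|T_\Omega\|_{2l}\le2l-1$ conditionally on the observations (O'Donnell, 2014). If the null law tends to $N(0,1)$, all its moments therefore converge, also after conditioning on the event above. The method of moments gives the same limit under the averaged alternative. In both cases some $\eta$ has power at most the average. □

For the statistic of Li et al. (2026), let $n_1,n_2$ be the two group sizes and put
$$c_*=\binom{n_1}2^{-1}+\binom{n_2}2^{-1}+\frac4{n_1n_2}=\frac{32+o_{\mathbb P}(1)}{n^2}.$$
Let $\Omega$ be the kernel matrix, $\mathcal U$-centered after its diagonal is set to zero. Its rows sum to zero, so their energy statistic equals $(c_*/4)\sum_{i<j}\Omega_{ij}\xi_i\xi_j$. Their variance estimate is at least $2c_*\sum_{i<j}\Omega_{ij}^2/(n(n-3))$. This gives the factor stated in Section 6.

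### A.7. Proof of Proposition 6.2

Constants here may also depend on $R$ and $\varepsilon$. Bounded $D$ is covered by the test of Proposition 3.3, so let $D$ be large. The idea of reducing dimension through pairwise moments comes from mixture learning (Rabani et al., 2014).

Put $Z_j=\log W_j/\log R$, and list the present parts in random order $\mathbf j=(j_0,\dots,j_k)$. For an integer vector $\mathbf t$ with $\sum_st_s=0$, the quantity
$$\phi_{\mathbf t}(\mathbf j)=\exp\Big(\mathrm i\sum_st_sZ_{j_s}\Big)$$
is observable.

On each face, a 1-Lipschitz function of the observation is a Lipschitz function of $(Z_{j_s}-Z_{j_0})_{s\ge1}\in[-1,1]^k$. Subtract a constant, extend it periodically, and approximate it within $\varepsilon/4$ by a Fejér mean of fixed order. This shows that there are a fixed finite set $\mathcal T$ and a constant $\delta>0$ with the following property. If $\mathcal W(P,Q)\ge\varepsilon$, then for some $\mathbf t\in\mathcal T$ the average of $|(\mathbb E_P-\mathbb E_Q)\phi_{\mathbf t}(\mathbf j)|^2$ over ordered faces is at least $\delta$.

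Define the unit vectors $V_s=D^{-1/2}(e^{\mathrm it_sZ_j})_{j\le D}$ and the tensor
$$\Theta=(\mathbb E_P-\mathbb E_Q)\,V_0\otimes\cdots\otimes V_k .$$
For this $\mathbf t$, $\|\Theta\|_F^2\ge\delta/2$. The entries with a repeated index have total squared modulus $O(1/D)$.

Let $\Sigma_s=\mathbb EV_sV_s^*$ under the pooled latent law. It is positive semidefinite with trace one. On half of a coin-labelled sample, let $\hat\Sigma_s$ be the average of the Hermitian parts of
$$(D-1)\,e^{\mathrm it_s(Z_{j_0}-Z_{j_1})}\,e_{j_0}e_{j_1}^\top .$$
Each summand has mean $\Sigma_s-I/D$, norm at most $D$, and second moment at most $DI$. Fix a small $\gamma>0$. By the matrix Bernstein inequality (Tropp, 2012), $\|\hat\Sigma_s-\Sigma_s\|\le\gamma$ except with probability $2De^{-cn\gamma^2/D}$. For $n\ge CD\log D$, this holds for all $s$ and all $\mathbf t\in\mathcal T$ with probability at least $1-\alpha/2$.

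Let $\Pi_s$ project onto the top $\lceil1/\gamma\rceil$ eigenvectors of $\hat\Sigma_s$. By Weyl's inequality, its other eigenvalues are at most $2\gamma$. Hence
$$\|(I-\Pi_s)\Sigma_s(I-\Pi_s)\|\le3\gamma .$$
For any random vectors $V,V'$, coordinatewise Cauchy–Schwarz gives $\|\mathbb EV\otimes V'\|_F^2\le\|\mathbb EVV^*\|\,\mathbb E|V'|^2$. Applying the projections one at a time therefore changes $\Theta$ by at most $2q\sqrt{6\gamma}$ in Frobenius norm. For small enough $\gamma$, it follows that one of the boundedly many products $U_0\otimes\cdots\otimes U_k$ of retained eigenvectors has inner product at least $c$ in modulus with $\Theta$.

The observable feature
$$F=D^{q/2}\,\phi_{\mathbf t}(\mathbf j)\prod_s\overline{U_s(j_s)}$$
then satisfies $\mathbb E|F|^2\le2$ and $|\mathbb E_PF-\mathbb E_QF|\ge c-O(D^{-1/2})$.

On the other half of the sample, scan the studentized sums $|\sum_i\xi_iF_i|/(\sum_iF_i^2)^{1/2}$ over the real and imaginary parts of all these features. Their number is bounded, so Hoeffding's inequality gives level $\alpha$ with a constant threshold. Chebyshev's and Markov's inequalities give conditional power at least $1-\alpha/2$, as in A.3. The computation needs only a bounded number of eigendecompositions and sample averages. □
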